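\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,bm,braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vac}{\mathrm{vac}}

\begin{document}

\title{A short proof of the energy-dependent barren plateau for every target state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Zhuang found that random bosonic variational circuits on $M$ modes, with energy $E$ per mode, have gradient variance of order $1/E^{M}$ when shallow and $1/E^{2M}$ when deep. They derived this for Gaussian and number-state targets and conjectured it in general. We give a short proof built on a $3\times3$ transfer matrix, in which no target-dependent integral has to be evaluated. It shows that, for every pure target and every depth $L$, the variance is within constant factors of $[(3/4)^L/E+1/E^2]^M$. This recovers their shallow and deep theorems, with error terms uniform in the depth, and proves their conjecture.
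\end{abstract}
\maketitle

\section{Introduction}

A variational quantum circuit is hard to train if its gradients are tiny at a random starting point. For qubits, such barren plateaus are usually established with unitary designs~\cite{mcclean,cerezo}. Oscillators admit no designs in the usual sense~\cite{iosue}, so bosonic circuits call for other methods~\cite{volkoff,makarovskiy}.

Zhang and Zhuang~\cite{zz} studied circuits in which one qubit controls $M$ modes through echoed conditional displacement (ECD) gates~\cite{eickbusch}. Their main result (Theorems 3--5 of Ref.~\cite{zz}) concerns the preparation of Gaussian and number states. The gradient variance scales with the circuit energy $E$ as $1/E^M$ below a depth of order $\log E$, and as $1/E^{2M}$ above it. Theirs is the only derivation we know of. It writes the output as a sum over trajectories with explicit amplitudes and phases, sorts quadruples of trajectories into classes, and computes three correlators for each family of targets. Quadruples of four distinct trajectories are discarded as being of higher order in $1/E$, which for number states is checked numerically. There are exponentially many of them, so that step is not uniform in the depth.

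In this work, we average each gate as soon as it is applied. The two-copy moments then obey a closed recursion with three components, and the variance becomes a sum of nonnegative terms, from which both lower bounds can be read off. The upper bound comes from a binomial sum for depths up to $\sqrt E$, and from the loss of Hilbert--Schmidt norm in each layer for larger depths. Trajectory amplitudes are never needed and no term is discarded. One argument covers all targets and all numbers of modes.

The ensemble, the scaling law and the leading shallow term are due to Ref.~\cite{zz}, and our three components correspond to the three admissible sign patterns in its Appendix E. Propagating two-copy moments gate by gate is standard for qudit circuits~\cite{harrow,dalzell}, and Napp used it for barren plateaus~\cite{napp}. At large depth we follow the method of Nash~\cite{nash}, in the form based on local averages~\cite{diaconis}. Quantum Nash inequalities appear in Ref.~\cite{kastoryano} and, for bosonic diffusion, in Ref.~\cite{datta}. We prove the inequality we need directly. The only results we import are the textbook facts in Appendix~\ref{app:char}.

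\section{Results}

\subsection{Random circuits and their moments}

Let $D(\beta)=\exp(\beta \hat a^\dagger-\beta^*\hat a)$, and let $\mathcal N^{\rm C}_\tau$ be the centered circular complex Gaussian law with $\EE|\beta|^2=\tau$. The gates are
\begin{equation}
U_{\rm R}(\theta,\phi)=e^{-i\theta(\sigma^x\cos\phi+\sigma^y\sin\phi)/2},\qquad
U_{\rm ECD}(\beta)=\ket1\!\bra0\otimes D(\beta)+\ket0\!\bra1\otimes D(-\beta).
\end{equation}

\begin{definition}
(Ensemble of Ref.~\cite{zz}.) A random circuit $U$ of depth $L$ and energy $E$ consists of $N=ML$ blocks. Block $t$ applies $U_{\rm R}(\theta_t,\phi_t)$ and then $U_{\rm ECD}(\beta_t)$ on the mode $j(t)\equiv t \pmod M$. The angles are uniform on $[0,2\pi)$, $\beta_t\sim\mathcal N^{\rm C}_{E/L}$, and all parameters are independent. A layer is one pass through the $M$ modes.
\end{definition}

Write $\varrho(x)=\ket x\!\bra x$, and abbreviate $x\otimes y$ to $xy$. Let $S$ swap two copies of the $M$ modes. We define the \emph{moments} $\bm f=(f_0,f_1,f_2)$ of a random state $\ket0u_0+\ket1u_1$ by
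\begin{equation}
f_0=\EE[\varrho(u_0u_0)+\varrho(u_1u_1)],\qquad
f_1=\EE[\varrho(u_0u_1)+\varrho(u_1u_0)],\qquad
f_2=f_1S .
\end{equation}
They satisfy
\begin{equation}
f_0,f_1\ge0,\qquad \Tr(f_0+f_1)=1,\qquad f_1\pm f_2=\EE\,\varrho(u_0u_1\pm u_1u_0)\ge0 .
\label{eq:positive}
\end{equation}
On the two copies we use the sum and difference modes $\hat a_{j\pm}=(\hat a_j\otimes1\pm1\otimes\hat a_j)/\sqrt2$. Two maps on one-mode operators $W$ will appear, Gaussian noise and multiplication by the parity:
\begin{equation}
\Lambda_\tau(W)=\EE_{\beta\sim\mathcal N^{\rm C}_\tau}\,D(\beta)WD(\beta)^\dagger,\qquad
\calP(W)=W(-1)^{\hat a^\dagger\hat a}.
\end{equation}
A superscript indicates the mode on which a map acts. The following lemma is proved in Appendix~\ref{app:moments}.

\begin{lemma}
\label{lem:moments}
Put $\eta=2E/L$. An independent random rotation, and an independent random ECD gate on mode $j$, act on the moments respectively as
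\begin{equation}
T=\frac14\begin{pmatrix}3&1&1\\1&3&-1\\1&-1&3\end{pmatrix},\qquad
\calK^{(j)}=\operatorname{diag}\!\left(\Lambda_\eta^{j+},\ \Lambda_\eta^{j-},\ (\calP\Lambda_\eta\calP)^{j-}\right).
\end{equation}
The inverse gates act in the same way. Both maps are self-adjoint, with spectrum in $[0,1]$, on the Hilbert space of triples of Hilbert--Schmidt operators.
\end{lemma}

\subsection{Gradient variance in state preparation}

Fix any normalized $M$-mode target $\psi$ and any index $1\le k\le N$. The cost function and its gradient variance are
\begin{equation}
\calC=\big|\bra{0,\psi}U\ket{0,\vac}\big|^2,\qquad V={\rm Var}[\partial_{\theta_k}\calC].
\end{equation}
Let $Q(\bm\alpha)=|\braket{\psi|\bm\alpha}|^2$ be the overlap with an $M$-mode coherent state. With independent $\alpha_j\sim\mathcal N^{\rm C}_E$, set
\begin{equation}
C_0=\EE\,Q(\bm\alpha),\qquad C_1=\EE\,Q(\bm\alpha)^2,\qquad V_0=\frac16\left(\frac34\right)^{ML}C_1 .
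\end{equation}
The next proposition is proved in Appendices~\ref{app:gradient}--\ref{app:deep}.

\begin{proposition}
\label{prop:bounds}
Let $E\ge1$. The gradient has mean zero, and
\begin{align}
V&\ge\max\{V_0,\ C_0^2/32\} &&\text{for all }L,\label{eq:LB}\\
V&\le\frac12\left[\frac{4(3/4)^L}{E}+\frac{16}{E^2}\right]^M &&\text{for }L\le\sqrt E,\label{eq:UB1}\\
V&\le V_0+8/E^2 &&\text{for }L\le\sqrt E\text{ and }M=1,\label{eq:UB2}\\
V&\le K_M/E^{2M} &&\text{for }L>\sqrt E,\label{eq:UB3}
\end{align}
where $K_M$ depends only on $M$.
\end{proposition}

We need just one fact about the target. The function $Q\le1$ is a probability density for the measure $d^{2M}\bm\alpha/\pi^M$. Hence, for $i=0,1$,
\begin{equation}
E^MC_i=\int Q(\bm\alpha)^{i+1}e^{-|\bm\alpha|^2/E}\,\frac{d^{2M}\bm\alpha}{\pi^M}
\label{eq:Ci}
\end{equation}
is positive, increasing in $E$, and at most $1$. So $C_0\asymp C_1\asymp E^{-M}$ for $E\ge1$. Here and below, $\asymp$ means that the ratio lies between positive constants that depend only on $M$ and $\psi$. The crossover depth will be
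\begin{equation}
\ell_c(E)=\log_{4/3}E .
\end{equation}

\subsubsection{One-mode targets}

\begin{theorem}
\label{thm:one}
(Barren plateau for one mode.) Let $M=1$. For every target, every $L$ and $k$, and every $E\ge1$, the gradient has mean zero and
\begin{equation}
V=\frac16\left(\frac34\right)^LC_1+\mathcal O\!\left(\frac1{E^2}\right),
\label{eq:one}
\end{equation}
with an absolute constant in the error term. Moreover, $V\asymp(3/4)^L/E$ for $L\le\ell_c(E)$, and $V\asymp1/E^2$ for $L\ge\ell_c(E)$.
\end{theorem}

\begin{proof}
Ineqs.~\eqref{eq:LB}, \eqref{eq:UB2} and~\eqref{eq:UB3} give $0\le V-V_0\le\max\{8,K_1\}/E^2$. Together with Ineq.~\eqref{eq:LB}, this gives $V\asymp\max\{(3/4)^L/E,\,1/E^2\}$.
\end{proof}

Theorems 3 and 4 of Ref.~\cite{zz} are the cases of Gaussian and number states, where $C_1$ is an elementary integral. For the number state $\ket n$, $Q=e^{-|\alpha|^2}|\alpha|^{2n}/n!$. For a state with squeezing $\zeta$ and displacement $\gamma$, $Q=\operatorname{sech}\zeta\,\prod_\pm e^{-\lambda_\pm(\alpha_\pm-\gamma_\pm)^2}$, where $\lambda_\pm=1\pm\tanh\zeta$ and $\pm$ labels the real coordinates along the squeezing axes. These give
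\begin{equation}
C_1^{\rm Fock}=\binom{2n}{n}\frac{E^{2n}}{(1+2E)^{2n+1}},\qquad
C_1^{\rm Gauss}=\operatorname{sech}^2\zeta\,\prod_\pm\frac{e^{-2\lambda_\pm\gamma_\pm^2/(1+2\lambda_\pm E)}}{\sqrt{1+2\lambda_\pm E}} .
\end{equation}

\subsubsection{Multi-mode targets}

\begin{theorem}
\label{thm:multi}
(Barren plateau for $M$ modes.) For every $M$-mode target, every $L$ and $k$, and every $E\ge1$, the gradient has mean zero and
\begin{equation}
V\asymp\left[\frac{(3/4)^L}{E}+\frac1{E^2}\right]^M .
\end{equation}
In particular, $V\asymp(3/4)^{ML}/E^M$ for $L\le\ell_c(E)$, and $V\asymp1/E^{2M}$ for $L\ge\ell_c(E)$.
\end{theorem}

\begin{proof}
Ineqs.~\eqref{eq:UB1} and~\eqref{eq:UB3} give the upper bound. Ineq.~\eqref{eq:LB} gives the lower bound, because $\max\{x^M,y^M\}\ge2^{-M}(x+y)^M$ for $x,y\ge0$.
\end{proof}

This contains Theorem 5 of Ref.~\cite{zz} on Gaussian targets, the statement there on products of number states, and the conjectured extension to all targets. The shallow law is written there as $1/E^M$, with the factor $(3/4)^{ML}$ displayed in the accompanying bounds.

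\section{Discussion}

The plateau is a property of the circuit ensemble. The upper bound in Theorem~\ref{thm:multi} does not involve the target at all, and the deep lower bound can be expressed through its energy alone. If $\psi$ has $E_t$ photons per mode on average, then $|\bm\alpha|^2$ has mean $M(E_t+1)$ under $Q$, and Jensen's inequality in Eq.~\eqref{eq:Ci} gives $E^MC_0\ge e^{-M(E_t+1)/E}$. So for $E\ge E_t+1$ the deep law holds with constants that depend only on $M$. This accounts for the onset at energies of order $E_t$ observed in Ref.~\cite{zz}.

As in that work, the scaling laws are statements about $E$ at fixed $M$. We have not optimized $K_M$, and we leave open whether it can be taken to be $e^{\mathcal O(M)}$ like the constant in Ineq.~\eqref{eq:UB1}. Gradients with respect to the displacements are not treated here.

\appendix

\section{Characteristic functions}
\label{app:char}

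For operators and triples of operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Hilbert--Schmidt product and norm. The characteristic function of $W$ is $\chi_W(\xi)=\Tr[WD(\xi)]$. We integrate with the measure $d^2\xi/\pi$ for each mode, so $e^{-\tau|\xi|^2}$ has integral $1/\tau$. We use three standard facts~\cite{cahill,holevo,royer}.
\begin{enumerate}
\item[(F1)] The map $W\mapsto\chi_W$ extends to a unitary from the Hilbert--Schmidt operators onto $L^2$, and $|\chi_W|\le\Tr|W|$. Pairing $W$ with rank-one operators therefore gives $\|W\|_{\rm op}\le\|\chi_W\|_{L^1}$.
\item[(F2)] The channel $\Lambda_\tau$ multiplies $\chi_W$ by $e^{-\tau|\xi|^2}$.
\item[(F3)] The map $\calP$ is a self-adjoint unitary that acts as a Fourier transform:
\begin{equation}
\chi_{\calP(W)}(\xi)=\frac12\int e^{i\operatorname{Im}(\xi'\xi^*)}\chi_W(\xi')\,\frac{d^2\xi'}{\pi}.
\end{equation}
\end{enumerate}

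\section{Evolution of the moments: proof of Lemma~\ref{lem:moments}}
\label{app:moments}

Put $c=\cos(\theta/2)$, $s=\sin(\theta/2)$ and $w=-ie^{-i\phi}$. A rotation gives
\begin{equation}
u_0'=cu_0+swu_1,\qquad u_1'=cu_1-sw^*u_0 ,
\label{eq:rotation}
\end{equation}
and hence
\begin{align}
u_0'u_0'&=c^2u_0u_0+w\,cs\,(u_0u_1+u_1u_0)+w^2s^2u_1u_1,\\
u_0'u_1'&=-w^*cs\,u_0u_0+(c^2u_0u_1-s^2u_1u_0)+w\,cs\,u_1u_1 .
\end{align}
Different powers of the uniform phase $w$ are orthogonal. Also $\EE c^4=\EE s^4=3/8$ and $\EE c^2s^2=1/8$. Therefore
\begin{equation}
\EE\varrho(u_0'u_0')=\tfrac18(3f_0+f_1+f_2),\qquad \EE\varrho(u_0'u_1')=\tfrac18(f_0+3f_1-f_2).
\end{equation}
The vectors $u_1'u_1'$ and $u_1'u_0'$ give the same two averages. This proves the first two rows of $T$. The third is the second multiplied on the right by $S$, since $f_0S=f_0$.

An ECD gate sends $(u_0,u_1)$ to $(D(-\beta)u_1,D(\beta)u_0)$. The operator $D(\beta)\otimes D(\pm\beta)$ displaces the mode $j\pm$ by $\sqrt2\beta$, and $-\beta$ has the same law as $\beta$. This gives the first two entries of $\calK^{(j)}$. The third follows from $f_2=f_1S$, because $S$ is the product of the parities of the difference modes.

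The inverse gates have the same laws as the gates, since $U_{\rm ECD}^\dagger=U_{\rm ECD}$ and $U_{\rm R}(\theta,\phi)^\dagger=U_{\rm R}(\theta,\phi+\pi)$. Finally, $T$ is symmetric with eigenvalues $1,1,1/4$, and the claim about $\calK^{(j)}$ follows from (F2) and (F3).

\section{Evaluation of the gradient and the lower bound}
\label{app:gradient}

Cut the circuit at the $k$th rotation. Let $(u_0,u_1)$ be the state just before it. Let $(v_0,v_1)$ be the state obtained from $\ket{0,\psi}$ by undoing all gates after it. These two states are independent. Call their moments $\bm f$ and $\bm g$, and put $G_{ab}=\braket{v_a|u_b}$. By Eq.~\eqref{eq:rotation},
\begin{equation}
\calC=|cx+sy|^2=\frac{|x|^2+|y|^2}{2}+\frac{|x|^2-|y|^2}{2}\cos\theta_k+\operatorname{Re}(x^*y)\sin\theta_k ,
\end{equation}
where $x=G_{00}+G_{11}$ and $y=wG_{01}-w^*G_{10}$. Averaging over $\theta_k$ shows that the gradient has mean zero, that
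\begin{equation}
V\le\EE\,\calC^2,
\label{eq:VC}
\end{equation}
and that $8V=\EE[(|x|^2-|y|^2)^2+4(\operatorname{Re}x^*y)^2]=\EE|x^2+y^2|^2$.

We may multiply $u_1$ by an independent uniform phase $z$ without changing $V$. Indeed, $e^{i\varphi\sigma^z}$ passes through an ECD gate by changing the sign of $\varphi$, passes through a rotation by shifting the uniform angle $\phi$, and acts on the input as a global phase. After this replacement,
\begin{equation}
x^2+y^2=G_{00}^2+z^2G_{11}^2+z^2w^2G_{01}^2+w^{-2}G_{10}^2+2z\det G .
\end{equation}
The five monomials in $z,w$ are orthonormal. Using Eq.~\eqref{eq:positive} for the second equality, we obtain
\begin{equation}
8V=\EE\sum_{a,b}|G_{ab}|^4+4\,\EE|\det G|^2=\langle g_0,f_0\rangle+\langle g_1-g_2,f_1-f_2\rangle .
\label{eq:exact}
\end{equation}

\begin{proof}[Proof of Ineq.~\eqref{eq:LB}]
Drop the determinant term in Eq.~\eqref{eq:exact}. We bound what remains in two ways.

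First, $f_1+f_2\ge0$, so each rotation replaces $f_0$ by an operator that is at least $\frac34f_0$. The same holds for $g_0$, and the noise channels preserve operator order. The two sides of the cut contain $N-1$ rotations and all $N$ ECD gates. The corresponding self-adjoint channels $\Lambda_\eta^{j+}$ together send the two-copy vacuum to $\EE\varrho(\ket{\bm\alpha}\ket{\bm\alpha})$. Hence $8V\ge\langle g_0,f_0\rangle\ge(3/4)^{N-1}C_1=8V_0$.

Second, the operator $\EE[\varrho(u_0)+\varrho(u_1)]$ is unchanged by a rotation, and an ECD gate applies $\Lambda_{E/L}$ to the mode concerned. The same holds for $v_0,v_1$. The inner product of the two operators is thus $\EE\sum_{a,b}|G_{ab}|^2=C_0$. By Cauchy--Schwarz, $8V\ge\EE\sum_{a,b}|G_{ab}|^4\ge C_0^2/4$.
\end{proof}

\section{Upper bounds at small and moderate depth}
\label{app:shallow}

In this section $L\le\sqrt E$, and we prove Ineqs.~\eqref{eq:UB1} and~\eqref{eq:UB2}. Eq.~\eqref{eq:exact} says that
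\begin{equation}
V=\tfrac12\langle\bm g,T_k\bm f\rangle,\qquad T_k=\frac14\begin{pmatrix}1&0&0\\0&1&-1\\0&-1&1\end{pmatrix}.
\end{equation}
Set $T_t=T$ for $t\ne k$. Applying Lemma~\ref{lem:moments} and multiplying out the matrices gives
\begin{equation}
V=\frac12\sum_{\bm\mu}\Big[\prod_{t=1}^N(T_t)_{\mu_t\mu_{t-1}}\Big]\bra{\psi\psi}W_{\bm\mu}\ket{\psi\psi},\qquad
W_{\bm\mu}=\calK^{(j(N))}_{\mu_N}\cdots\calK^{(j(1))}_{\mu_1}\,\varrho(\vac\otimes\vac),
\label{eq:words}
\end{equation}
where $\mu_t\in\{0,1,2\}$ and $\mu_0=\mu_N=0$. The word $\bm\mu=\bm0$ contributes exactly $V_0$. Each $W_{\bm\mu}$ is a tensor product over the $2M$ modes $j\pm$, so its expectation is bounded by the product of the operator norms of its factors.

Put $\epsilon_t=\min(\mu_t,1)$. The coefficient in brackets has modulus at most $p(\bm\epsilon)$, the probability of $\bm\epsilon$ for a chain on $\{0,1\}$ that starts at $0$ and flips with probability $1/4$ at each step. Fix $\bm\epsilon$, and let $m_j$ count the blocks on mode $j$ with $\epsilon_t=1$. Define
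\begin{equation}
q(0)=1,\qquad q(m)=1/(m\eta)\quad(m\ge1).
\end{equation}
By (F1) and (F2), the factor on mode $j+$ has operator norm at most $q(L-m_j)$.

The factor on mode $j-$ is determined by a word of length $m=m_j$ in the letters $1,2$. Suppose $m\ge1$ and the word has $r$ maximal runs, of lengths $n_1,\dots,n_r$. The factor is then $\Lambda_{n_r\eta}\calP\cdots\calP\Lambda_{n_1\eta}$ applied to the vacuum, up to a possible $\calP$ at either end. Those do not matter, because $\calP$ fixes the vacuum and preserves the operator norm. On characteristic functions, $\Lambda_\tau$ maps $L^\infty$ to $L^1$ with norm $1/\tau$, and $\calP$ maps $L^1$ to $L^\infty$ with norm $1/2$. By (F1), the factor has operator norm at most
\begin{equation}
\frac{1}{2^{r-1}n_1\cdots n_r\,\eta^r}\le\frac{q(m)}{\eta^{r-1}},
\end{equation}
where we used $2^{r-1}\ge r$ and $n_1\cdots n_r\ge m/r$. There are $2\binom{m-1}{r-1}$ words with $r$ runs. Since $m/\eta\le L^2/(2E)\le1/2$, the norms sum to at most
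\begin{equation}
2(1+1/\eta)^{m-1}q(m)\le4q(m).
\end{equation}
The bound $4q(m)$ also holds for $m=0$.

Next, $L\eta=2E$ gives $q(m)q(L-m)\le[q(m)+q(L-m)]/(2E)$. So the words with a given $\bm\epsilon$ contribute to Eq.~\eqref{eq:words} at most
\begin{equation}
\frac12\,p(\bm\epsilon)\prod_{j=1}^M\frac2E\,\big[q(m_j)+q(L-m_j)\big].
\label{eq:given}
\end{equation}
Expand the product into $2^M$ terms. In each term, the $j$th argument of $q$ counts the blocks on mode $j$ at which $\epsilon_t$ takes a prescribed value. Whatever the past, that value is taken with probability at least $1/4$. We can therefore drive the chain by independent uniform variables $\omega_t\in[0,1]$ so that the prescribed value is taken whenever $\omega_t\le1/4$. The $M$ counts then dominate $M$ independent copies of $B\sim{\rm Bin}(L,1/4)$. The function $q$ has a decreasing majorant,
\begin{equation}
q(m)\le\delta_{m,0}+\frac{2}{\eta(m+1)},\qquad\text{with}\qquad
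\EE\,\delta_{B,0}=\left(\frac34\right)^L,\qquad \EE\,\frac{2}{\eta(B+1)}\le\frac{8}{\eta(L+1)}\le\frac4E .
\label{eq:majorant}
\end{equation}
Summing Eq.~\eqref{eq:given} over $\bm\epsilon$ gives $V\le\frac12(4/E)^M[(3/4)^L+4/E]^M$, which is Ineq.~\eqref{eq:UB1}.

If $M=1$, every word other than $\bm0$ has $1\le m_1\le L-1$, because $\mu_N=0$. For these words the term $\delta_{m,0}$ can be left out of Eq.~\eqref{eq:majorant}. Hence $V-V_0\le\frac12(4/E)^2$, which is Ineq.~\eqref{eq:UB2}.

\section{Upper bound at large depth}
\label{app:deep}

In this section we show that each layer reduces $\|\bm f\|$ unless it is already small, and deduce Ineq.~\eqref{eq:UB3}. All constants depend only on $M$. The first step below is a telescoping estimate like those used for the detectability lemma and its converse~\cite{anshu}. The kernel bound is a Gaussian version of the uncertainty argument of Ref.~\cite{donoho}.

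\begin{lemma}
\label{lem:nash}
There is a constant $K\ge1$ with the following property. Let $\bm f$ be the moments of a random state, and let $\delta$ be the decrease of $\|\bm f\|^2$ under one further layer or inverse layer. Then for every integer $n\ge1$,
\begin{equation}
\|\bm f\|^2\le K\big[(n\eta)^{-2M}+n\delta\big].
\end{equation}
\end{lemma}

\begin{proof}
The layer applies $2M$ maps: $T$ a total of $M$ times, and each $\calK^{(j)}$ once. For any such map $A$ and any triple $\bm x$,
\begin{equation}
\|\bm x-A^n\bm x\|^2\le n\big(\|\bm x\|^2-\|A\bm x\|^2\big),
\label{eq:spectral}
\end{equation}
because $(1-\lambda^n)^2\le n(1-\lambda)\le n(1-\lambda^2)$ on $[0,1]$. The case $n=1$ shows that each step of the layer moves the moments by at most $\sqrt\delta$. So the triple $\bm x$ on which $A$ acts is within $(2M-1)\sqrt\delta$ of $\bm f$. Since $1-A^n$ is a contraction, Ineq.~\eqref{eq:spectral} gives
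\begin{equation}
\|\bm f-A^n\bm f\|\le2M\sqrt{n\delta}\qquad\text{for all }n\ge1.
\label{eq:almost}
\end{equation}

Write $\approx$ for equality up to an error of norm $\mathcal O(\sqrt{n\delta})$, and define the contractions $\Pi_\mu=\prod_j(\calK^{(j)}_\mu)^n$. Ineq.~\eqref{eq:almost} for the maps $\calK^{(j)}$ and the triangle inequality give $f_\mu\approx\Pi_\mu f_\mu$. Its first-power case for $T$ gives $f_0\approx f_1+f_2$, since the zeroth component of $\bm f-T\bm f$ is $(f_0-f_1-f_2)/4$. Therefore
\begin{equation}
f_1\approx\Pi_1f_1\approx\Pi_1(f_0-f_2)\approx\Pi_1\Pi_0f_0-\Pi_1\Pi_2f_2 .
\end{equation}

Both terms on the right are small. Put $\tau=n\eta$. The map $\Pi_1\Pi_0$ applies $\Lambda_\tau$ to all $2M$ modes, and $|\chi_{f_0}|\le1$. So (F1) and (F2) give $\|\Pi_1\Pi_0f_0\|\le(2\tau)^{-M}$. The map $\Pi_1\Pi_2$ applies $\Lambda_\tau\calP\Lambda_\tau\calP$ to each difference mode. By (F3), the kernel of $\Lambda_\tau\calP\Lambda_\tau$ has modulus $\frac12e^{-\tau|\xi|^2-\tau|\xi'|^2}$, whose $L^2$ norm is $1/(4\tau)$. As $\|f_2\|=\|f_1\|\le1$, we get $\|\Pi_1\Pi_2f_2\|\le(4\tau)^{-M}$.

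Thus $\|f_1\|=\|f_2\|=\mathcal O(\tau^{-M}+\sqrt{n\delta})$, and the same bound holds for $f_0\approx f_1+f_2$.
\end{proof}

\begin{proof}[Proof of Ineq.~\eqref{eq:UB3}]
Start from $\ket{0,\vac}$ and apply layers, or start from $\ket{0,\psi}$ and apply inverse layers. We follow the quantity $Y=(2K/\|\bm f\|^2)^{1/(2M)}$, which is initially at least $1$.

Lemma~\ref{lem:nash} with $n=\lceil Y/\eta\rceil$ gives $\delta\ge\|\bm f\|^2/(2Kn)$. Since $n\le2\max(1,Y/\eta)$, the next layer replaces $Y$ by
\begin{equation}
Y'\ge Y\left(1-\frac1{2Kn}\right)^{-1/(2M)}\ge Y+\frac{Y}{4KMn}\ge Y+\kappa\min(Y,\eta),\qquad\kappa=\frac1{8KM}.
\end{equation}
So each layer either multiplies $Y$ by at least $1+\kappa$ or adds at least $\kappa\eta$ to it. One of these happens in at least half of the layers. After at least $L/3$ layers, therefore,
\begin{equation}
Y\ge\min\{(1+\kappa)^{L/6},\ \kappa E/3\}=\Omega(E),
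\end{equation}
where we used $(1+\kappa)^{L/6}=\Omega(L^2)$ and $L^2>E$. Equivalently, $\|\bm f\|=\mathcal O(E^{-M})$.

Now cut the circuit after layer $\lfloor L/2\rfloor$. As $L>\sqrt E\ge1$, both parts have at least $L/3$ layers. Let $\bm f$ and $\bm g$ be the moments of the forward and backward states at this cut, and let $G_{ab}$ be their overlaps as before. Then $\calC=|G_{00}+G_{11}|^2$, and Ineq.~\eqref{eq:VC} gives
\begin{equation}
V\le\EE\,\calC^2\le8\,\EE\sum_{a,b}|G_{ab}|^4=8\langle g_0,f_0\rangle\le8\|\bm g\|\,\|\bm f\|=\mathcal O(E^{-2M}).
\end{equation}
This completes the proof of Proposition~\ref{prop:bounds}.
\end{proof}

\end{document}
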